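# Online-Within-Online Feature Learning at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $T$ tasks of $n$ points in $\mathbb R^d$, one point at a time, and competes with the best bounded task vectors that share a $k$-dimensional representation. Counting parameters suggests a regret of order $k(T+d)$, whereas the known efficient methods guarantee order $\sqrt{nT\cdot k(T+d)}$. We give a fully online method with expected regret $\tilde O(k(T+d))$. It stores $\tilde O(dk)$ real numbers and uses $\tilde O(dk)$ operations per point. The result requires the data to be independent of the learner's random choices, and the losses to be well conditioned on average over the next point, with light-tailed gradients. This covers least squares with well-conditioned sub-Gaussian inputs, and matrix completion with nearly uniform sampling, under arbitrary bounded labels. No low-rank model or task diversity is assumed. The rate is optimal up to logarithmic factors, and it gives excess transfer risk $\tilde O(k/n+dk/(nT))$ in the statistical setting. Some condition on the inputs appears unavoidable: the same guarantee in polynomial time for arbitrary inputs, even with $k=1$, would learn noisy parities on $q$ bits in time $2^{\tilde O(\sqrt q)}$.

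## 1 Introduction

The benefit of a shared representation can be read from a parameter count. If $T$ linear tasks in dimension $d$ depend on the same $k$ features, there are $dk$ numbers to learn once and $k$ numbers to learn for each task. With $n$ points per task and a curved loss, one hopes for an excess error per point of order

$$\frac kn+\frac{dk}{nT}.\tag{1}$$

The first term is the error of a learner who is given the features. The second is the cost of finding them.

Denevi, Stamos, Ciliberto and Pontil [11] studied this problem in the *Online-Within-Online* (OWO) framework, where both the tasks and their points arrive sequentially. Their method learns a feature map by storing a $d\times d$ matrix. Its guarantee approaches a bound of order $n^{-1/2}$ at speed $T^{-1/4}$. Their method for learning a common bias has linear cost and converges faster, which led them to suggest that feature learning is the harder problem. Algorithms for online matrix prediction [13, 15] improve the guarantee to the square root of Eq. (1). Efficient methods with fast rates are known for batch data from a statistical model. For arbitrary labels, the only route to Eq. (1) that we know of aggregates exponentially many representations. App. A gives a detailed comparison.

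We show that Eq. (1) can be reached fully online, with arbitrary labels, when the inputs are random and well conditioned. Up to a logarithmic factor, the time and memory are those of $k$ copies of gradient descent.

A fast rate requires the complexity charged to a comparator to shrink as the predictions approach it. In batch estimation this holds because the difference of two low-rank matrices has low rank. The iterates of an online learner have no such structure. We restore it by compressing the iterates to $2k+1$ random linear measurements. Every rank-$k$ comparator is then a fixed linear function of these measurements, plus a rank-$k$ remainder whose size is controlled by its distance from the iterates. Online regression learns the linear function. A feature learner of the kind used in [11] handles the remainder, and it only needs to be accurate within a constant factor. Together they contract the regret of any sequence of iterates, and we stack logarithmically many such corrections.

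**Contributions.** Our main result (Thm. 8) is an OWO method with expected regret $\tilde O(k(T+d))$ against bounded rank-$k$ comparators, at cost $\tilde O(dk)$. It holds for oblivious data under the conditional curvature and moment assumptions of Sec. 2, whose constant $\kappa$ is hidden in this notation. To our knowledge, no polynomial-time method was known to reach this rate with arbitrary labels, even for standard Gaussian inputs. We deduce Eq. (1) for the transfer risk, with no realizability or diversity assumption (Thm. 9). We then prove that the regret is optimal up to logarithmic factors (Prop. 12). Finally, we show that a polynomial-time extension to arbitrary inputs would give a much faster algorithm for noisy parity than is known (Thm. 13).

**Paper organization.** Sec. 2 defines the problem and Sec. 3 collects four tools. Sec. 4 presents and analyzes the method. Sec. 5 treats the statistical setting and Sec. 6 two examples. Sec. 7 gives the lower bounds and Sec. 8 concludes. The remaining proofs are in the appendix.

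## 2 Setting

Rounds are pairs $s=(t,i)$ with $t\le T$ and $i\le n$, in lexicographic order. In round $s$ the learner chooses $w_s\in\mathbb R^d$, receives $z_s=(x_s,y_s)$, and pays $f_s(w_s)$. Here $f_s(w)=\ell(\langle x_s,w\rangle,y_s)$, and the loss $\ell$ is nonnegative, convex and differentiable in its first argument. We assume $\mathbb Ef_s(0)<\infty$.

Fix $\kappa\ge1$ and a compact convex set $\mathcal W\ni0$ such that $\|w\|^2\le\kappa$ on $\mathcal W$. Let $\Pi$ be the Euclidean projection onto $\mathcal W$. For $1\le k\le d$, let $\mathcal W_k$ be the set of matrices $\hat W=[\hat w_1,\dots,\hat w_T]$ of rank at most $k$ with columns in $\mathcal W$. The regret is

$$\mathrm{Reg}_k=\sum_{s}f_s(w_s)-\min_{\hat W\in\mathcal W_k}\sum_{s=(t,i)}f_s(\hat w_t).\tag{2}$$

Both the representation and the task vectors are thus chosen in hindsight.

We write $\mathbb E_s$ for expectation under the conditional law of $z_s$ given the earlier data, and

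$$D_s(w,v)=f_s(w)-f_s(v)-\langle\nabla f_s(v),w-v\rangle\ge0 .$$

**Assumption 1** (Oblivious data). *The sequence $(z_s)$ is independent of the learner's random choices.*

**Assumption 2** (Curvature on average). *Almost surely, for all rounds $s$, all $v,w\in\mathcal W$ and all $h\in\mathbb R^d$,*

$$\mathbb E_s\big[f_s(\Pi(v+h))-f_s(v)-\langle\nabla f_s(v),h\rangle\big]\le\tfrac\kappa2\|h\|^2,\tag{3}$$

$$\mathbb E_sD_s(w,v)\ge\tfrac12\|w-v\|^2,\qquad \mathbb E_sD_s(w,v)^2\le\kappa\|w-v\|^2.\tag{4}$$

**Assumption 3** (Gradients). *Almost surely, for all rounds $s$ and all $v\in\mathcal W$,*

$$\mathbb E_s\nabla f_s(v)\nabla f_s(v)^\top\preceq\kappa\,\mathrm{Id},\qquad\mathbb E_s\exp\frac{\|\nabla f_s(v)\|}{\sqrt{\kappa d}}\le2,\qquad\mathbb E_s\sup_{w\in\mathcal W}\|\nabla f_s(w)\|\le\kappa d .$$

We call a quantity *predictable* if it depends only on the earlier data and the learner's random choices. By Asm. 1, the last two assumptions may be applied at predictable points. The learner knows $n,k,\kappa$ and $\mathcal W$. It knows neither $T$ nor the conditional laws, which may change in every round.

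We keep two examples in mind, both with $\ell(\hat y,y)=\frac12(\hat y-y)^2$ and a constant $K\ge1$.

**Example 1** (Regression). *We have $\mathbb E_sx_sx_s^\top\succeq\mathrm{Id}$ and $\mathbb E_s\exp(\langle u,x_s\rangle^2/K^2)\le2$ for all unit vectors $u$. The labels satisfy $\mathbb E_s\exp(y_s^2/K^2)\le2$. The set $\mathcal W$ is the centered ball of radius $R\ge K^2$.*

**Example 2** (Matrix completion). *Tasks are users. In each round one of $d$ items is drawn, each with conditional probability in $[1/(Kd),K/d]$, and it receives a rating $y_s\in[-1,1]$. Item $j$ is encoded as $x_s=\sqrt{Kd}\,e_j$, and $\mathcal W=\{w:\|w\|_\infty\le1/\sqrt{Kd}\}$. The comparators are then all rating matrices of rank at most $k$ with entries in $[-1,1]$.*

In both examples a label may be any function of the current input and the earlier data, subject only to the bound on its size.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\dagger$ is the pseudo-inverse and $*$ is the conjugate transpose. In Secs. 4 and 5, $O(\cdot)$ hides absolute constants only. We set

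$$\Lambda=\log(e\kappa nd),\qquad\Gamma=\kappa k\,\big(T\Lambda^2+d\Lambda^3+d\log T\big).$$

## 3 Preliminaries: online learning and sketching

The four lemmas below are proved in App. B. The first is the linear-loss case of the regularized cumulative error bound in [11, Prop. 2]. The quadratic term on its left-hand side will pay for the smoothness term in Eq. (3).

**Lemma 1** (Within-task algorithm). *Let $\lambda>0$, let $\gamma_1,\dots,\gamma_N$ be vectors, and set $c_j=-\frac1{\lambda j}\sum_{l<j}\gamma_l$. Then*

$$\sum_{j=1}^N\Big\{\langle\gamma_j,c_j\rangle+\frac\lambda2\|c_j\|^2\Big\}\le-\frac1{2\lambda N}\Big\|\sum_{j=1}^N\gamma_j\Big\|^2+\frac1{2\lambda}\sum_{j=1}^N\frac{\|\gamma_j\|^2}j .$$

The second is the guarantee of the Vovk–Azoury–Warmuth forecaster [2, 28], with vector outputs.

**Lemma 2** (Online regression). *Given $a_j\in\mathbb R^m$ and $\zeta_j\in\mathbb R^d$, set*

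$$A_j=\mathrm{Id}+\sum_{l\le j}a_la_l^\top,\qquad B_j=\sum_{l\le j}\zeta_la_l^\top,\qquad p_j=B_{j-1}A_j^{-1}a_j .$$

*Then, for every $L\in\mathbb R^{d\times m}$,*

$$\sum_{j=1}^N\|p_j-\zeta_j\|^2\le\sum_{j=1}^N\|La_j-\zeta_j\|^2+\|L\|_F^2+\sum_{j=1}^N\|\zeta_j\|^2a_j^\top A_j^{-1}a_j .$$

*Moreover, $\sum_ja_j^\top A_j^{-1}a_j\le\log\det A_N$.*

The third lemma tracks a leading subspace. With a real step size, Oja's rule [24] can have linear regret even on a fixed sequence [29]. We give the step size a random imaginary part, so that the multivariate Golden–Thompson inequality of [25] applies.

**Lemma 3** (Subspace tracking). *Fix $b_1,\dots,b_N\in\mathbb R^d$ of norm at most $H$. Let $Q_1\in\mathbb C^{d\times k}$ be an orthonormal basis of a uniformly random subspace. Independently, let $\tau$ have density $\frac\pi2(1+\cosh\pi\tau)^{-1}$ on $\mathbb R$. Set*

$$M_j=\exp\Big(\frac{1+\mathrm i\tau}{2H^2}\,b_jb_j^\top\Big),\qquad Q_{j+1}=M_jQ_j\,(Q_j^*M_j^*M_jQ_j)^{-1/2}.\tag{5}$$

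*Then, for every $U\in\mathbb R^{d\times k}$ with orthonormal columns,*

$$\sum_j\|U^\top b_j\|^2\le2\,\mathbb E\sum_j\|Q_j^*b_j\|^2+H^2k\log(ed).$$

The last lemma is a standard computation from randomized linear algebra [8, 14].

**Lemma 4** (Sketching). *Fix $U\in\mathbb R^{d\times k}$ with orthonormal columns. Let $\Omega\in\mathbb R^{(2k+1)\times d}$ have independent standard Gaussian entries, and set $L=U(\Omega U)^\dagger$. Then $L\Omega U=U$ almost surely, $\mathbb E\|L\|_F^2=1$, and $\mathbb E\|L\Omega h\|^2=\|h\|^2$ for every fixed $h\in\mathbb R^d$.*

## 4 Method

We divide each task into the *blocks* $\{1\},\{2,3\},\{4,\dots,7\},\dots$, truncating the last one at $n$. There are $O(T\Lambda)$ blocks in total. The parameters are

$$m=2k+1,\qquad\lambda=\frac1{28},\qquad\alpha=\frac\lambda{4\kappa},\qquad G=2\log(ed)\sqrt{\kappa d},\qquad J=\Big\lceil\frac{\log(2nd)}\alpha\Big\rceil .$$

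The basic unit is a *layer*. It turns a predictable sequence $v_s\in\mathcal W$ into another predictable sequence $v_s^+\in\mathcal W$.

---

**Algorithm 1** One layer

**Input** The vectors $v_s$ and the data $z_s$, sequentially

**Initialization** Draw $\Omega$ as in Lemma 4 and $Q,\tau$ as in Lemma 3. Set $A=\mathrm{Id}_m$ and $B=0\in\mathbb R^{d\times m}$

**For** each block $I$

1. Let $\bar v_I$ be the average of $v_s$ over the preceding block of the same task, or $0$ if there is none. Set $a_I=\Omega\bar v_I$, $S=0\in\mathbb R^d$ and $r=0\in\mathbb R^m$.
2. **For** $j=1$ to $|I|$, with $s$ the $j$-th round of $I$
   - Update $A\leftarrow A+a_Ia_I^\top$ and set $p_s=BA^{-1}a_I$.
   - Set $u_s=S/\sqrt{\|S\|^2+|I|G^2}$, $\ \Phi_s=[\mathrm{Re}\,Q,\mathrm{Im}\,Q,u_s]$ and $c_s=-r/(\lambda j)$.
   - **Output** $v_s^+=\Pi\big(v_s+\alpha(p_s-v_s+\Phi_sc_s)\big)$.
   - Receive $z_s$ and compute $g_s=\nabla f_s(v_s)$.
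   - Update $B\leftarrow B+(v_s-g_s/\lambda)a_I^\top$, $\ S\leftarrow S+g_s$ and $r\leftarrow r+\Phi_s^\top g_s$.
3. Set $b_I=S/\sqrt{|I|}$ and let $\bar b_I$ be its projection onto the ball of radius $2G$. Update $Q$ by Eq. (5), with the vector $\bar b_I$ and $H=2G$.

---

**Algorithm 2** Meta-algorithm

Run $J$ independently initialized layers simultaneously. The first has input $v_s=0$, and each later layer takes as input the output of the one before. In each round, play the output of the last layer.

---

A layer evaluates gradients at its input rather than at its output. By Asm. 1, the data, the $v_s$ and the $g_s$ are therefore jointly independent of that layer's random choices. This is what allows us to apply Lemmas 3 and 4.

In the next three propositions we fix one layer. In a sum over $s$, the letters $t$ and $I$ denote the task and the block containing $s$. We begin with the feature term $\Phi_sc_s$. It competes with any low-rank correction, provided that the correction pays a penalty four times as large.

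**Proposition 5** (Feature term). *Let Asm. 1 and Asm. 3 hold. Let $U\in\mathbb R^{d\times k}$ have orthonormal columns and depend only on the data. For any square-integrable random vectors $\delta_I\in\mathrm{Ran}(U)$,*

$$\mathbb E\sum_s\Big\{\langle g_s,\Phi_sc_s\rangle+\frac\lambda2\|c_s\|^2\Big\}\le\mathbb E\sum_s\Big\{\langle g_s,\delta_I\rangle+2\lambda\|\delta_I\|^2\Big\}+O(\Gamma).$$

**Proof.** Let $Q_I$ be the value of $Q$ during block $I$, and let $\beta_I=|I|^{-1/2}\sum_{s\in I}\langle u_s,g_s\rangle$. We apply Lemma 1 in each block, with the vectors $\Phi_s^\top g_s$. The matrix $\Phi_s$ is predictable and $\|\Phi_s\|_F^2\le k+1$, so $\mathbb E\|\Phi_s^\top g_s\|^2\le\kappa(k+1)$. Hence the left-hand side of the statement is at most

$$-\frac1{2\lambda}\,\mathbb E\sum_I\big\{\|Q_I^*b_I\|^2+\beta_I^2\big\}+O(\kappa kT\Lambda^2).\tag{6}$$

We next bound the effect of clipping $b_I$. The function $\varphi(S)=\sqrt{\|S\|^2+|I|G^2}$ has Hessian at most $\mathrm{Id}/(G\sqrt{|I|})$, and $u_s$ is its gradient at the current value of $S$. Summing its increments over the block and dividing by $\sqrt{|I|}$ gives

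$$\|b_I\|\le G+\beta_I+\frac1{2G|I|}\sum_{s\in I}\|g_s\|^2 .$$

Consequently

$$\|b_I-\bar b_I\|=(\|b_I\|-2G)_+\le|\beta_I|+\xi_I,\qquad\xi_I=\Big(\frac1{2G|I|}\sum_{s\in I}\|g_s\|^2-G\Big)_+ .$$

Put $\nu=\|g_s\|/\sqrt{\kappa d}$. Since $\nu^4\le76e^{\nu/2}$, we have

$$\Big(\frac{\|g_s\|^2}{2G}-G\Big)_+^2\le\kappa d\,\nu^4\,\mathbf 1\{\nu>2\log(ed)\}\le\frac{76\kappa}{e}\,e^{\nu}.$$

Jensen's inequality and Asm. 3 then give $\mathbb E\xi_I^2\le56\kappa$.

We now have $\|U^\top b_I\|^2\le2\|U^\top\bar b_I\|^2+4\beta_I^2+4\xi_I^2$. Condition on the data and the earlier layers, and apply Lemma 3 to the vectors $\bar b_I$. Since $\|Q_I^*\bar b_I\|\le\|Q_I^*b_I\|$, this yields

$$\mathbb E\sum_I\|U^\top b_I\|^2\le4\,\mathbb E\sum_I\big\{\|Q_I^*b_I\|^2+\beta_I^2\big\}+8G^2k\log(ed)+O(\kappa T\Lambda).$$

Thus Eq. (6) is at most $-\frac1{8\lambda}\mathbb E\sum_I\|U^\top b_I\|^2+O(\Gamma)$. Finally, because $\delta_I\in\mathrm{Ran}(U)$, completing the square gives

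$$-\frac1{8\lambda}\|U^\top b_I\|^2\le\sqrt{|I|}\,\langle b_I,\delta_I\rangle+2\lambda|I|\,\|\delta_I\|^2=\sum_{s\in I}\big\{\langle g_s,\delta_I\rangle+2\lambda\|\delta_I\|^2\big\}.\qquad∎$$

The regression term $p_s$ competes with every linear function of the sketch.

**Proposition 6** (Regression term). *Let Asm. 1 and Asm. 3 hold. Let $L\in\mathbb R^{d\times m}$ be random, with $\mathbb E\|L\|_F^2\le1$ and each $La_I$ square-integrable. Then*

$$\mathbb E\sum_s\Big\{\langle g_s,p_s-v_s\rangle+\frac\lambda2\|p_s-v_s\|^2\Big\}\le\mathbb E\sum_s\Big\{\langle g_s,La_I-v_s\rangle+\frac\lambda2\|La_I-v_s\|^2\Big\}+O(\Gamma).$$

**Proof.** Let $\zeta_s=v_s-g_s/\lambda$. For every $p\in\mathbb R^d$,

$$\langle g_s,p-v_s\rangle+\frac\lambda2\|p-v_s\|^2=\frac\lambda2\|p-\zeta_s\|^2-\frac{\|g_s\|^2}{2\lambda}.$$

Lemma 2 holds on every sample path, so it remains to bound the expectation of its last sum. Let $A_s$ be the value of $A$ used in round $s$. The factor $a_I^\top A_s^{-1}a_I$ is predictable, and $\mathbb E_s\|\zeta_s\|^2=O(\kappa d)$. The sum therefore has expectation $O(\kappa d)\,\mathbb E\log\det A_{(T,n)}$.

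Since $\bar v_I$ is independent of $\Omega$, we have $\mathbb E\|a_I\|^2\le m\kappa$. The AM–GM and Jensen inequalities give $\mathbb E\log\det A_{(T,n)}\le m\log(1+\kappa nT)$. The total is $O(\Gamma)$. ∎

The comparator in Eq. (2) depends on all the data, so we need the curvature in Eq. (4) to hold uniformly over comparators. The proof, in App. C, is a covering argument.

**Proposition 7** (Uniform curvature). *Under Asm. 1–3,*

$$\mathbb E\sup_{\hat W\in\mathcal W_k}\sum_s\Big\{\frac14\|\hat w_t-v_s\|^2-D_s(\hat w_t,v_s)\Big\}\le O\big(\kappa k(T+d)\Lambda\big).$$

We can now prove the main result.

**Theorem 8** (Cumulative error bound). *Let Asm. 1–3 hold. Then Alg. 2 satisfies, for every $T$,*

$$\mathbb E\,\mathrm{Reg}_k\le O\Big(\kappa k\,\big(T\Lambda^2+d\Lambda^3+d\log T\big)\Big),\qquad\Lambda=\log(e\kappa nd).$$

*It stores $O(\kappa dk\Lambda)$ real numbers. Each round takes $O(\kappa dk\Lambda)$ scalar operations, together with $O(\kappa\Lambda)$ gradient evaluations and projections onto $\mathcal W$.*

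**Proof.** Let $\hat W$ attain the minimum in Eq. (2). Let $U\in\mathbb R^{d\times k}$ have orthonormal columns whose span contains every $\hat w_t$. We choose both as measurable functions of the data. Fix a layer with input $v$ and output $v^+$, and define

$$\mathcal E(v)=\mathbb E\sum_s\{f_s(v_s)-f_s(\hat w_t)\},\qquad\Delta=\mathbb E\sum_s\|\hat w_t-v_s\|^2 .$$

*Splitting the comparator.* Let $L=U(\Omega U)^\dagger$, where $\Omega$ is the sketch of this layer. By Lemma 4,

$$\hat w_t=La_I+\delta_I,\qquad\delta_I=L\Omega(\hat w_t-\bar v_I)\in\mathrm{Ran}(U).$$

The matrix $\Omega$ is independent of $U$, $\hat W$ and the $\bar v_I$. Lemma 4 therefore also gives $\mathbb E\|L\|_F^2=1$ and

$$\mathbb E\sum_s\|\delta_I\|^2=\mathbb E\sum_I|I|\,\|\hat w_t-\bar v_I\|^2\le\kappa T+2\Delta.\tag{7}$$

For the inequality, the first block of a task contributes at most $\kappa$. For any other block we apply Jensen's inequality to $\bar v_I$, and use that the block is at most twice as long as its predecessor.

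*One layer contracts the regret.* We have $\Phi_s\Phi_s^\top=\mathrm{Re}(Q_IQ_I^*)+u_su_s^\top\preceq2\,\mathrm{Id}$. Hence

$$\|p_s-v_s+\Phi_sc_s\|^2\le4\big(\|p_s-v_s\|^2+\|c_s\|^2\big).$$

All these vectors are predictable. Eq. (3) and the identity $2\kappa\alpha=\lambda/2$ give

$$\frac{\mathcal E(v^+)-\mathcal E(v)}\alpha\le\mathbb E\sum_s\Big\{\langle g_s,p_s-v_s\rangle+\frac\lambda2\|p_s-v_s\|^2+\langle g_s,\Phi_sc_s\rangle+\frac\lambda2\|c_s\|^2\Big\}.$$

We apply Prop. 5 and Prop. 6. The linear terms add up to $\langle g_s,\hat w_t-v_s\rangle$. For the quadratic terms we use $\frac\lambda2\|La_I-v_s\|^2\le\lambda\|\hat w_t-v_s\|^2+\lambda\|\delta_I\|^2$, and then Eq. (7). This gives

$$\frac{\mathcal E(v^+)-\mathcal E(v)}\alpha\le\mathbb E\sum_s\langle g_s,\hat w_t-v_s\rangle+7\lambda\Delta+O(\Gamma).$$

By the definition of $D_s$ and Prop. 7,

$$\mathbb E\sum_s\langle g_s,\hat w_t-v_s\rangle=-\mathcal E(v)-\mathbb E\sum_sD_s(\hat w_t,v_s)\le-\mathcal E(v)-\frac\Delta4+O(\Gamma).$$

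Since $7\lambda=1/4$, the terms in $\Delta$ cancel. For an absolute constant $C$ we obtain

$$\mathcal E(v^+)\le(1-\alpha)\,\mathcal E(v)+\alpha C\Gamma.\tag{8}$$

*Stacking the layers.* By convexity, $\mathcal E(0)\le\sqrt\kappa\,\mathbb E\sum_s\|\nabla f_s(0)\|\le\kappa nT\sqrt d$. Iterating Eq. (8) over the $J$ layers gives

$$\mathbb E\,\mathrm{Reg}_k\le e^{-\alpha J}\kappa nT\sqrt d+C\Gamma\le\kappa T+C\Gamma .$$

*Cost.* A layer stores $\Omega$, $Q$, $B$, $A^{-1}$ and a constant number of vectors. The inverse $A^{-1}$ is updated by the Sherman–Morrison formula. In Eq. (5), both $M_j$ and $Q_j^*M_j^*M_jQ_j$ are rank-one perturbations of the identity. Each step of a layer therefore costs $O(dk)$, and there are $J=O(\kappa\Lambda)$ layers. ∎

The proof does not require the iterates to approach $\hat W$, and with arbitrary labels they need not. When $\Delta$ is large, the remainder $\delta_I$ is large too, but the curvature of the loss pays for it.

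## 5 Adaptation to the statistical setting

Suppose now, as in [11, 23], that the tasks $\mu_1,\dots,\mu_T$ are drawn independently from an environment $\rho$, and that task $t$ supplies an i.i.d. sample from $\mu_t$. Let $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\ell(\langle x,w\rangle,y)$. Our benchmark is the best $k$-dimensional subspace, used with full knowledge of each task:

$$\mathcal E_\rho^k=\inf_{\dim V=k}\ \mathbb E_{\mu\sim\rho}\min_{w\in V\cap\mathcal W}\mathcal R_\mu(w).$$

To define the estimator, draw $\hat t$ uniformly from $\{1,\dots,T\}$ and save the state of Alg. 2 just before task $\hat t$. Given $n$ points from a new task $\mu\sim\rho$, resume the algorithm from this state, and let $\bar w$ be the average of its $n$ iterates.

**Theorem 9** (Transfer risk bound). *Suppose that, for $\rho$-almost every $\mu$, Asm. 2 and Asm. 3 hold with $\mathbb E_s$ replaced by expectation under $\mu$. Then, in expectation over the data, the new task and the algorithm,*

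$$\mathbb E\,\mathcal R_\mu(\bar w)\le\mathcal E_\rho^k+O\Big(\frac{\kappa k\Lambda^2}n+\frac{\kappa dk\,(\Lambda^3+\log T)}{nT}\Big).$$

**Proof.** The conditional law of each $z_s$ is a mixture of tasks. Our assumptions are preserved under mixtures, so Thm. 8 applies.

Given $\hat t=t$, the run on the new task has the same law as the run on task $t$. Each iterate is independent of the next point, given the task. By Jensen's inequality,

$$\mathbb E\,\mathcal R_\mu(\bar w)\le\frac1{nT}\,\mathbb E\sum_s\mathcal R_{\mu_t}(w_s)=\frac1{nT}\,\mathbb E\sum_sf_s(w_s).$$

Fix $V$ and let $\hat w_t$ minimize $\mathcal R_{\mu_t}$ over $V\cap\mathcal W$. These vectors form a matrix in $\mathcal W_k$. The expectation of the minimum in Eq. (2) is therefore at most $nT\,\mathbb E_\mu\min_{V\cap\mathcal W}\mathcal R_\mu$. We take the infimum over $V$ and apply Thm. 8. ∎

The benchmark appears with constant one. The tasks need not lie near any subspace, and their covariance needs no eigenvalue gap.

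## 6 Examples

App. D verifies Asm. 2 and Asm. 3 with $\kappa=8K^4R^2$ for Ex. 1 and with $\kappa=9K^2$ for Ex. 2. In both cases gradients and projections cost $O(d)$. Below, $\tilde O$ hides factors polynomial in $K$, $R$ and $\log(2ndT)$.

**Regression.** In Ex. 1 the projection onto $\mathcal W$ preserves subspaces and does not increase the risk. The norm constraint can therefore be dropped from $\mathcal E_\rho^k$.

**Corollary 10** (Regression). *In Ex. 1, under Asm. 1, Alg. 2 has $\mathbb E\,\mathrm{Reg}_k\le\tilde O(k(T+d))$, with memory and time per point $\tilde O(dk)$. In the statistical setting, if every task satisfies the conditions of Ex. 1, then*

$$\mathbb E\,\mathcal R_\mu(\bar w)\le\inf_{\dim V=k}\mathbb E_{\mu\sim\rho}\min_{w\in V}\mathcal R_\mu(w)+\tilde O\Big(\frac kn+\frac{dk}{nT}\Big).$$

The input covariances are unknown and may differ between tasks. The bound is informative once $n$ exceeds $k$, and $nT$ exceeds $dk$, by logarithmic factors. In particular, it covers tasks with far fewer than $d$ points.

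**Matrix completion.** Up to scaling, Ex. 2 uses the encoding adopted for the ratings experiments in [11].

**Corollary 11** (Matrix completion). *In Ex. 2, under Asm. 1, Alg. 2 has expected regret $\tilde O(k(T+d))$ against the best matrix of rank at most $k$ in $[-1,1]^{d\times T}$. Its memory and time per rating are $\tilde O(dk)$.*

## 7 Lower bounds

We first show that, for constant $\kappa$, Thm. 8 is optimal up to logarithmic factors whenever there are at least $k(T+d)$ data points.

**Proposition 12** (Optimality of the rate). *Let $k\le\min\{d,T\}$. There is an instance of Ex. 2 with $K=1$, satisfying Asm. 1, on which every learner has*

$$\mathbb E\,\mathrm{Reg}_k\ge\tfrac1{11}\min\{k(T+d),\,nT\}.$$

**Proof.** Let the items be independent and uniform, and let the ratings be independent uniform signs. Every learner pays at least $1/2$ per round in expectation.

Partition the entries of the rating matrix into cells, and predict in each cell the mean of its observed ratings. A cell with $N\ge1$ ratings saves $(\sum y_s)^2/(2N)$ over the zero prediction, which is $1/2$ in expectation. If the resulting matrix has rank at most $k$, the expected regret is thus at least half the expected number of observed cells.

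We use two partitions, each giving rank at most $k$.

- Divide the items into $k$ groups of size at least $d/(2k)$, and take as cells the pairs (group, user). There are $kT$ cells, each observed with probability at least $1-e^{-n/(2k)}$.
- Divide the users into $k$ groups of size at least $T/(2k)$, and take as cells the pairs (item, group). There are $kd$ cells, each observed with probability at least $1-e^{-nT/(2kd)}$.

Since $1-e^{-x/2}\ge0.39\min\{x,1\}$, the expected regret is at least $0.195\min\{k\max(T,d),nT\}$. This implies the claim. ∎

We next ask whether the inputs can be arbitrary as well, as they are in [11]. Consider the square loss, with $\mathcal W$ the unit ball and with arbitrary data satisfying

$$\|x_s\|^2\le d,\qquad|y_s|\le1.\tag{9}$$

Allow the learner to predict any number after seeing $x_s$. With unlimited computation, the rate does not change. Indeed, exponential weights over the clipped predictions of the net in App. C has regret $O(k(T+d)\log(2nd))$, by exp-concavity [7, Sec. 3.3]. The next result gives evidence that no efficient learner can match this.

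In *Learning Parity with Noise* (LPN), one must recover $\sigma\in\{0,1\}^q$ from independent samples $(a,y)$. Here $a$ is uniform in $\{0,1\}^q$, and $y$ is $(-1)^{\langle\sigma,a\rangle}$, flipped with probability $1/4$. The fastest algorithm that we know of takes time $2^{O(q/\log q)}$ [4].

**Theorem 13** (Arbitrary inputs). *Suppose that a randomized learner runs in time polynomial in $d,n,T$ and that, for some integer $C\ge1$, it guarantees*

$$\frac{\mathbb E\,\mathrm{Reg}_1}{nT}\le\frac{\log^C(dnT)}{n^{1/C}}+\frac{(dn)^C}{T^{1/C}}$$

*on every fixed sequence satisfying Eq. (9). Then LPN can be solved, with probability tending to one, in time $2^{O(\sqrt q\log^{3/2}q)}$.*

The proof is in App. E. Unless LPN is that easy, arbitrary inputs rule out even a slow polynomial rate in $n$, with one shared feature and polynomially many tasks.

## 8 Conclusion

With well-conditioned random inputs and a curved loss, a shared representation can be learned fully online at the rate given by its parameter count, whatever the labels are. The method uses little more memory than the representation itself. In this regime feature learning costs about as much as learning $k$ bias vectors, plus $k$ coefficients per task. For arbitrary inputs, the reduction from noisy parity points to a computational barrier.

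Our bounds hold in expectation, count real numbers rather than bits, and require oblivious data. They use curvature, so they do not subsume the results of [11] for general Lipschitz losses. Adaptive labels and interleaved tasks are left open.

# Appendix

App. A discusses earlier work. App. B proves the lemmas of Sec. 3, and App. C proves Prop. 7. App. D checks the two examples, and App. E gives the reduction from LPN.

## A Previous work

**Online Meta-Learning.** Alquier et al. [1] aggregate representations by exponential weights. This is very general, but it is not known to be efficient for low-rank classes. The efficient methods of [6, 11, 19] optimize convex upper bounds over a $d\times d$ matrix, and guarantee regret of order $\sqrt n$ per task. From [11] we take the within-task update, its regularized error bound, and the idea of updating the features with the outer product of the summed gradients.

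**Online matrix prediction.** An OWO problem is a matrix prediction problem with inputs $x_se_t^\top$. The trace-norm bound of [13], which is related to that of [15], therefore applies when the loss is Lipschitz. A bounded rank-$k$ comparator has trace norm $O(\sqrt{kT})$, and in our scaling the matrix variance is of order $n(T+d)$. The resulting regret is $\tilde O(\sqrt{nT\cdot k(T+d)})$. That bound needs no randomness in the inputs. It does not conflict with Thm. 13, because Eq. (9) allows the input covariance to have operator norm as large as $d$.

**Statistical representation learning.** The agnostic bounds of [23] decay as $n^{-1/2}$. Du et al. [12] obtain fast rates for the global minimizer of a nonconvex problem, under a low-rank model with diverse tasks. Efficient estimators under low-rank models are analyzed in [5, 26, 27]. Koltchinskii et al. [20] prove rank-dependent oracle inequalities with leading constant one, for independent batch data and a known design distribution. This is the closest batch counterpart of Thm. 8. The online completion method of [18] assumes an exactly low-rank matrix and a warm start. None of these results bounds the regret under arbitrary labels. Online learning with random inputs and adversarial labels was studied in [21].

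**Techniques.** Stacking online learners is the architecture of online gradient boosting [3]. Geometric convergence for smooth, strongly convex losses appears in [17], under a weak learning assumption. The use of constant-factor subspace approximations in an iterative scheme resembles the batch recovery method of [16]. The extra feature $u_s$ follows the separation of direction and magnitude in [9].

For a single direction, nearly optimal online PCA in linear memory against oblivious data is obtained in [30]. Lemma 3 is a constant-factor statement for $k$ directions, which we derive from [25] and use only as a tool. Prop. 7 uses the lower-tail argument of [22]. Thm. 13 represents a parity by a polynomial on the central Hamming layers, as in [10].

The step that we believe to be new is the splitting of the comparator through a sketch of the previous layer, Eq. (7), and the contraction in Eq. (8) that follows from it.

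## B Proofs of the statements in Sec. 3

**Proof of Lemma 1.** Let $S_j=\sum_{l\le j}\gamma_l$. Expanding $\|S_j\|^2$ gives

$$2\lambda\Big\{\langle\gamma_j,c_j\rangle+\frac\lambda2\|c_j\|^2\Big\}=-\frac{\|S_j\|^2}j+\Big(\frac1j+\frac1{j^2}\Big)\|S_{j-1}\|^2+\frac{\|\gamma_j\|^2}j .$$

We have $S_0=0$, and $\frac1j+\frac1{j^2}\le\frac1{j-1}$ for $j\ge2$. After this substitution the sum over $j$ telescopes. ∎

**Proof of Lemma 2.** Let $\psi_j=\mathrm{Tr}(B_jA_j^{-1}B_j^\top)$. The minimum over $L$ of $\sum_j\|La_j-\zeta_j\|^2+\|L\|_F^2$ equals $\sum_j\|\zeta_j\|^2-\psi_N$. Expanding $B_j=B_{j-1}+\zeta_ja_j^\top$ gives

$$\psi_j=\mathrm{Tr}(B_{j-1}A_j^{-1}B_{j-1}^\top)+2\langle\zeta_j,p_j\rangle+\|\zeta_j\|^2a_j^\top A_j^{-1}a_j .$$

By the Sherman–Morrison formula, $A_{j-1}^{-1}\succeq A_j^{-1}+A_j^{-1}a_ja_j^\top A_j^{-1}$. The trace above is therefore at most $\psi_{j-1}-\|p_j\|^2$, and so

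$$\|p_j-\zeta_j\|^2\le\|\zeta_j\|^2+\psi_{j-1}-\psi_j+\|\zeta_j\|^2a_j^\top A_j^{-1}a_j .$$

Summing over $j$ proves the first claim. The second follows from

$$a_j^\top A_j^{-1}a_j=1-\frac{\det A_{j-1}}{\det A_j}\le\log\frac{\det A_j}{\det A_{j-1}}.\qquad∎$$

**Proof of Lemma 3.** We use the following result [25, Cor. 3.3]. For Hermitian matrices $Y_1,\dots,Y_N$, any Schatten norm with $p\ge1$, and $\tau$ distributed as in the statement,

$$\log\Big\|\exp\sum_jY_j\Big\|_p\le\mathbb E_\tau\log\big\|e^{(1+\mathrm i\tau)Y_N}\cdots e^{(1+\mathrm i\tau)Y_1}\big\|_p.\tag{10}$$

Letting $p\to\infty$ gives the same inequality for the operator norm.

For a Hermitian matrix $Y$, let $Y^{[k]}$ be its additive compound on $\bigwedge^k\mathbb C^d$. It is Hermitian and linear in $Y$. Its largest eigenvalue is the sum of the $k$ largest eigenvalues of $Y$, and $\exp(zY^{[k]})=\bigwedge^k\exp(zY)$ for complex $z$.

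Let $M=M_N\cdots M_1$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Then $\|\bigwedge^kM\|=\sigma_1\cdots\sigma_k$. Applying Eq. (10) to the matrices $(b_jb_j^\top/(2H^2))^{[k]}$ gives

$$\frac1{H^2}\sum_j\|U^\top b_j\|^2\le\mathbb E\sum_{l\le k}\log\sigma_l^2.\tag{11}$$

Let $V\in\mathbb C^{d\times k}$ contain the $k$ leading right singular vectors of $M$. It depends only on $\tau$. By monotonicity of the determinant on positive semidefinite matrices,

$$\det(Q_1^*M^*MQ_1)\ge|\det(V^*Q_1)|^2\prod_{l\le k}\sigma_l^2.\tag{12}$$

We may take $Q_1$ to span the columns of a standard complex Gaussian matrix $Z\in\mathbb C^{d\times k}$. Then $|\det(V^*Q_1)|^2=|\det(V^*Z)|^2/\det(Z^*Z)$. By Gram–Schmidt, the numerator is a product of Gamma variables of shapes $1,\dots,k$, each with expected logarithm greater than $-1$. By the Hadamard and Jensen inequalities, $\mathbb E\log\det(Z^*Z)\le k\log d$. Hence

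$$\mathbb E\log|\det(V^*Q_1)|^2\ge-k\log(ed).\tag{13}$$

Finally, $M_j^*M_j=\exp(b_jb_j^\top/H^2)\preceq\mathrm{Id}+2b_jb_j^\top/H^2$. The determinants of the normalizing factors in Eq. (5) multiply, so

$$\log\det(Q_1^*M^*MQ_1)=\sum_j\log\det(Q_j^*M_j^*M_jQ_j)\le\frac2{H^2}\sum_j\|Q_j^*b_j\|^2.$$

Combining this with Eqs. (11)–(13) proves the lemma. ∎

**Proof of Lemma 4.** The matrix $\Omega U$ is standard Gaussian of size $(2k+1)\times k$. It has full column rank almost surely, so $L\Omega U=U$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\|L\|_F^2=\frac k{(2k+1)-k-1}=1 .$$

Write $h=h_1+h_2$, with $h_1\in\mathrm{Ran}(U)$ and $h_2\perp\mathrm{Ran}(U)$. Then $L\Omega h=h_1+L\Omega h_2$. The vector $\Omega h_2$ is centered Gaussian with covariance $\|h_2\|^2\mathrm{Id}$, and it is independent of $L$. Therefore $\mathbb E\|L\Omega h\|^2=\|h_1\|^2+\|h_2\|^2\,\mathbb E\|L\|_F^2=\|h\|^2$. ∎

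## C Uniform curvature, proof of Prop. 7

Let $X(\hat W)$ be the sum in the statement, and first fix a nonrandom $\hat W\in\mathcal W_k$. For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Eq. (4) therefore gives

$$\mathbb E_s\exp\Big(-\frac{D_s(\hat w_t,v_s)}{2\kappa}\Big)\le1-\frac{\|\hat w_t-v_s\|^2}{8\kappa}\le\exp\Big(-\frac{\|\hat w_t-v_s\|^2}{8\kappa}\Big).$$

Conditioning round by round, we obtain $\mathbb E\exp(X(\hat W)/(2\kappa))\le1$. For any finite set $\mathcal N\subset\mathcal W_k$, Jensen's inequality then gives

$$\mathbb E\max_{\hat W\in\mathcal N}X(\hat W)\le2\kappa\log|\mathcal N| .$$

Let $\epsilon=1/(nd)$. Every element of $\mathcal W_k$ has columns $Uh_t$, where $U\in\mathbb R^{d\times k}$, $\|U\|\le1$ and $\|h_t\|\le\sqrt\kappa$. Cover the operator-norm ball at radius $\epsilon/(4\sqrt\kappa)$, and the ball containing each $h_t$ at radius $\epsilon/4$. By the volume bound, this covers $\mathcal W_k$ by at most $(1+8\sqrt\kappa/\epsilon)^{k(d+T)}$ balls of radius $\epsilon/2$ in the norm $\max_t\|\hat w_t\|$. Choosing one point of $\mathcal W_k$ from each ball that meets it gives an $\epsilon$-net $\mathcal N\subset\mathcal W_k$.

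Moving to the nearest point of the net changes each term of $X$ by at most $\epsilon(\sqrt\kappa+2\sup_{\mathcal W}\|\nabla f_s\|)$. By Asm. 3, the sum of these bounds has expectation at most $3\kappa T$. Hence

$$\mathbb E\sup_{\hat W\in\mathcal W_k}X(\hat W)\le2\kappa k(d+T)\log(1+8\sqrt\kappa\,nd)+3\kappa T.\qquad∎$$

## D Verifying the assumptions in the examples

**Ex. 1.** If $\mathbb E\exp(Y^2/K^2)\le2$, then $\mathbb EY^2\le K^2$ and $\mathbb EY^4\le2K^4$. The function $F=\mathbb E_sf_s$ is thus quadratic, with Hessian between $\mathrm{Id}$ and $K^2\mathrm{Id}$, and $\|\nabla F(0)\|=\|\mathbb E_sy_sx_s\|\le K^2$. For $\|w\|\ge R$,

$$\langle\nabla F(w),w\rangle\ge\|w\|^2-K^2\|w\|\ge0 .$$

The projection onto $\mathcal W$ is radial, so it does not increase $F$. This proves Eq. (3).

Next, $D_s(w,v)=\frac12\langle x_s,w-v\rangle^2$. Its conditional mean is at least $\frac12\|w-v\|^2$. Its second moment is at most $\frac12K^4\|w-v\|^4\le2K^4R^2\|w-v\|^2$. This proves Eq. (4).

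For $v\in\mathcal W$, let $\eta=\langle x_s,v\rangle-y_s$, so that $\nabla f_s(v)=\eta x_s$. The triangle inequality for the sub-Gaussian norm gives $\mathbb E_s\exp(\eta^2/(2KR)^2)\le2$. Jensen's inequality gives $\mathbb E_s\exp(\|x_s\|^2/(K^2d))\le2$. By the Cauchy–Schwarz and AM–GM inequalities, for every unit vector $u$,

$$\mathbb E_s\eta^2\langle u,x_s\rangle^2\le8K^4R^2,\qquad\mathbb E_s\exp\frac{|\eta|\,\|x_s\|}{2K^2R\sqrt d}\le2 .$$

Finally, $\mathbb E_s\sup_{\mathcal W}\|\nabla f_s\|\le\mathbb E_s(R\|x_s\|^2+|y_s|\|x_s\|)\le2RK^2d$. All the requirements hold with $\kappa=8K^4R^2$.

**Ex. 2.** Here $\mathrm{Id}\preceq\mathbb E_sx_sx_s^\top\preceq K^2\mathrm{Id}$, and $\mathcal W$ lies in the unit ball. The projection clips predictions to $[-1,1]$, which never increases the loss. This gives Eq. (3).

On $\mathcal W$ we have $D_s\le2$. Hence $\mathbb E_sD_s^2\le2\,\mathbb E_sD_s\le K^2\|w-v\|^2$, and Eq. (4) follows.

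The residual is at most $2$ in absolute value. The second moment matrix of the gradient is therefore at most $4K^2\mathrm{Id}$, and the gradient has norm at most $2\sqrt{Kd}$. Since $e^{2/3}<2$, all the requirements hold with $\kappa=9K^2$.

## E Arbitrary inputs, proof of Thm. 13

Constants in this section may depend on $C$. Put $n=q^{C^2+C}$ and $r=\lceil\sqrt{q\log n}\,\rceil$. Let $|\sigma|$ be the Hamming weight of the secret, and write $\chi_\sigma(a)=(-1)^{\langle\sigma,a\rangle}$. Call $a$ *central* if the integer $\langle\sigma,a\rangle$ is within $r$ of $|\sigma|/2$. By Hoeffding's inequality, a uniform $a$ is central with probability at least $1-2/n^2$.

**A linear representation of the parity.** Let $P$ be the polynomial of least degree that interpolates $j\mapsto\frac12(-1)^j$ at the integers of $[0,q]$ within $r$ of $|\sigma|/2$. Its degree is at most $2r$. By Lagrange's formula, $|P|\le H:=(2r+1)q^{2r}$ on $[0,q]$.

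Let $\psi(a)\in\{\pm1\}^{d_0}$ list the parities of all sets of at most $2r$ bits of $a$, so that $d_0\le(q+1)^{2r}$. The function $a\mapsto P(\langle\sigma,a\rangle)$ has degree at most $2r$ on the cube. By Parseval's identity, there is a vector $u$ such that

$$P(\langle\sigma,a\rangle)=\langle u,H\psi(a)\rangle,\qquad\|u\|\le1 .$$

Set $d=H^2d_0$. Let $x(a)$ be $H\psi(a)$ padded with zeros to dimension $d$, and pad $u$ in the same way. Then $\|x(a)\|^2=d$, and $x(a)$ can be computed without knowing $\sigma$. For central $a$ we have $\langle u,x(a)\rangle=\frac12\chi_\sigma(a)$.

**The tasks.** Take $T=(qdn)^{C^2}$ and feed the learner the pairs $(x(a),y)$ obtained from $nT$ LPN samples. Since $\log(dnT)=O(\sqrt q\log^{3/2}q)$, this takes the stated time, and the assumed bound on the average regret is $O(1/q)$.

Let $\hat w_t=u$ if all $n$ points of task $t$ are central, and $\hat w_t=0$ otherwise. This comparator has rank at most one, and it does not depend on the label noise. Its expected loss per point is $3/8$ in the first case and $1/2$ in the second. The second case has probability at most $2/n$, so its average expected loss is at most $3/8+1/(4n)$.

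The learner's expected loss in round $s$ is

$$\frac38+\frac12\,\mathbb E\Big(\hat y_s-\frac12\chi_\sigma(a_s)\Big)^2 .$$

The regret bound therefore implies that the last expectation, averaged over the rounds, tends to zero as $q\to\infty$.

**Recovering the secret.** Stop the learner just before a uniformly random round, and fix its state and its random choices. Let $h(a)$ be the sign of its prediction on $x(a)$. By Markov's inequality, with probability tending to one, $h$ agrees with $\chi_\sigma$ on at least nine tenths of the cube.

On this event, $h(a)\,h(a\oplus e_j)=(-1)^{\sigma_j}$ with probability at least $4/5$ over a uniform $a$. A majority vote over $O(\log q)$ independent trials for each $j$ recovers all the bits of $\sigma$, with probability tending to one. ∎
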